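# Gradient Descent Decreases the Sharpness of Gradient Flow Solutions in Scalar Networks up to the Optimal Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Kreisler et al. (2023) showed that gradient descent (GD) on a scalar linear network never increases the sharpness of the gradient flow solution (GFS), provided that it starts in an implicitly defined set on which no weight ever changes sign. We remove this restriction. At every depth $D$, monotonicity holds whenever the initial weight product is positive, the first step reverses no sign, and the initial GFS sharpness is at most $2\sqrt2/\eta$. Later steps may reverse signs, and the constant $2\sqrt2$ is optimal. For step sizes $\eta\le 2/D$, almost every such initialization converges to a global minimum. When a group of small weights keeps the network above the stability threshold, we also determine the gap between the final sharpness and $2/\eta$, including its leading constant.

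## 1 Introduction

GD with step size $\eta$ is linearly unstable at minima whose sharpness, the top Hessian eigenvalue, exceeds $2/\eta$. Neural networks nevertheless train near this threshold, with an oscillating loss, in the regime called the edge of stability (EoS) (Cohen et al., 2021). Kreisler et al. (2023) proposed measuring progress in this regime as follows.

**Definition 1.1 (GFS sharpness).** Run gradient flow (GF) from $w$ until it converges. The sharpness of the limit is denoted $\phi(w)$.

Their main theorem states that, for scalar networks, $\phi$ is non-increasing along GD on a set $\mathbb S_\eta^D$. Membership in this set requires a whole arc of the GF curve through $w$ to be stable under a GD step, and it rules out sign changes at all future times. Their convergence theorem also assumes that some iterate has both $\phi<2/\eta$ and a small loss. This raises a question:

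> *Does the initial GFS sharpness already guarantee monotonicity and convergence, and where does GD stop?*

**Why do sign changes matter?** Suppose that one weight is much smaller than the others and $\phi$ is noticeably above $2/\eta$. The oscillations then grow until that weight crosses zero. As we show in Section 3.1, $\mathbb S_\eta^D$ excludes this basic form of instability.

Our **main contributions** are:

1. We prove monotonicity on a larger set, defined by three inequalities at the initial point, and show that its sharpness threshold is optimal at every depth (Theorem 3.2).
2. On this set we prove convergence for all $\eta\le2/D$, with no smallness assumption on the loss. For larger steps the weights become balanced (Theorem 3.3).
3. For networks with $k\ge2$ small weights and any number of large ones, we find the asymptotically exact distance from the final sharpness to $2/\eta$ (Theorem 3.4).

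## 2 Related Work

**Analysis under general assumptions.** Damian et al. (2023) explain the EoS through a self-stabilizing cubic term. MacDonald et al. (2025) derive a normal form and convergence rates for a class of problems that includes deep scalar networks. Gan (2026) studies convergence through the flip bifurcation at a minimizer of sharpness $2/\eta$. The last two analyses are local: the initial point must be close to the manifold of minima.

**Analysis of specific objectives.** At depth two, Wang et al. (2022) prove convergence and balancing for large steps. Liang and Montúfar (2025) determine the exact convergence region, a sublevel set of an explicit function; see also Moon (2026). We borrow the sublevel sets of that function and extend their use to arbitrary depth. Song and Yun (2023) analyze the EoS in two-layer models. Ghosh et al. (2025) study balancing and period-two orbits in deep linear networks. Hofmann (2026) treats balanced chains of arbitrary depth and the selection of a minimizer at depth two.

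Besides Kreisler et al. (2023), whose balance order and majorization argument we use, the closest work is that of Zhu et al. (2023). They take $D=4$, two exactly equal pairs of weights, a small step size, and an initial point with small loss and $\eta\phi$ slightly above $2$. They prove that the final sharpness lies in $(2/\eta-20\eta/3,\,2/\eta)$, and their heuristic ODE predicts the value $2/\eta-\eta/2$. The last step of our proof of Theorem 3.4 follows their idea of attraction to a parabola. Our theorem confirms the predicted constant, extends it to every depth, and requires neither equal weights nor a small initial loss.

## 3 Analysis of Scalar Linear Networks

### 3.1 Preliminaries

For $D\ge2$, let $\pi(w)=\prod_iw_i$ and $\mathcal L(w)=\frac12(\pi(w)-1)^2$. GD iterates the map $g_\eta(w)=w-\eta\nabla\mathcal L(w)$.

**Notation.** We write $x_i=w_i^2$, labelled so that $x_1\le\dots\le x_D$, and set
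$$p=\pi(w),\qquad r=p-1,\qquad \tau_i=\eta pr/x_i .$$
A prime denotes the value after one GD step, before relabelling. We write $e_n$ for the $n$-th elementary symmetric polynomial. Direct calculation gives
$$w_i'=w_i(1-\tau_i),\qquad x_i'-x_j'=(x_i-x_j)(1-\tau_i\tau_j).\tag{1}$$
For $i\ne j$, the product $\tau_i\tau_j=\eta^2r^2\prod_{l\ne i,j}x_l\ge0$ is defined even when some weights vanish.

GF preserves the differences $x_i-x_j$. Let $\bar x$ be the unique positive vector with these differences and with product $1$. Then
$$\phi(w)=\sum_i1/\bar x_i .\tag{2}$$
On the null set $\{p\le0,\ x_1=x_2\}$, where GF ends at a saddle, we take (2) as the definition. We put $u_i=\eta/\bar x_i$ and $c=\eta\phi=\sum_iu_i$. Following Kreisler et al., $v\le_bw$ means that each sorted gap $x_{i+1}-x_i$ of $v$ is at most that of $w$.

**Definition 3.1 (Admissible initializations).** The set $\mathbb T_\eta^D$ consists of all $w$ with
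$$\pi(w)>0,\qquad \eta\,\pi(w)(\pi(w)-1)\le\min_iw_i^2,\qquad \phi(w)\le2\sqrt2/\eta .$$

The middle condition says that the first step reverses no sign. It is automatic when $0<\pi(w)\le1$.

In comparison, $w\in\mathbb S_\eta^D$ requires $\phi(w)\le2\sqrt2/\eta$ and a number $B>1$ with two properties. First, $\pi(w)\in(0,B)$. Second, every $v$ with the same GF limit as $w$ and $\pi(v)\in(0,B)$ satisfies $\pi(g_\eta(v))\in(0,B)$. Steps from $\mathbb S_\eta^D$ preserve signs (Kreisler et al., Lemma 3.11), so $\mathbb S_\eta^D\subseteq\mathbb T_\eta^D$.

The difference between the sets is substantial. Let $d_0=\eta\prod_{j\ge2}(x_j-x_1)$, and suppose that $w\in\mathbb S_\eta^D$ has $d_0>2$. As $p\downarrow0$ along its GF curve, $p'\to d_0$, so $B>2$. But the point of that curve with $p=2$ has $\tau_1\ge d_0/2>1$ and changes sign, a contradiction. Since $d_0=u_1\prod_{j\ge2}(1-u_j/u_1)\ge u_1-\sum_{j\ge2}u_j$, every point of $\mathbb S_\eta^D$ satisfies
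$$c\le2+2\sum_{j\ge2}u_j .$$
Thus, with a single small weight, $\mathbb S_\eta^D$ barely passes $c=2$, whereas $\mathbb T_\eta^D$ reaches $c=2\sqrt2$.

Call an initialization **regular** if none of its iterates is a global minimizer or lies in $\{p\le0,\ x_1=x_2\}$. At each time, $p$, $p-1$ and $w_i^2-w_j^2$ are nonzero polynomials in $w^{(0)}$, because GD fixes the origin and every minimizer. Hence almost every initialization is regular and never reaches $p\in\{0,1\}$.

### 3.2 Main Results

**Theorem 3.2.** *Let $D\ge2$.*

1. *For every $\eta>0$, $w^{(0)}\in\mathbb T_\eta^D$ and $t\ge0$, we have $w^{(t+1)}\le_bw^{(t)}$ and $\phi(w^{(t+1)})\le\phi(w^{(t)})$.*
2. *For every $C>2\sqrt2$ there are $\eta$ and $w$ with $0<\pi(w)<1$, $\phi(w)<C/\eta$ and $\phi(g_\eta(w))>\phi(w)$.*

The next theorem describes the limit of these trajectories.

**Theorem 3.3.** *Let $w^{(0)}\in\mathbb T_\eta^D$ be regular.*

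1. *If $\eta\le2/D$, GD converges to a global minimizer of sharpness at most $2/\eta$.*
2. *If $\eta>2/D$, GD does not converge to a global minimizer. All differences $x_i-x_j$ tend to $0$, and $\phi(w^{(t)})$ tends to its least possible value, $D$.*

Trajectories from $\mathbb S_\eta^D$ keep $p>0$, so they either are regular or stop at a minimizer. For $\eta\le2/D$, all of them therefore converge.

To locate the final sharpness, fix $2\le k<D$ and define
$$\gamma(w)=k(u_1\cdots u_k)^{1/k},\qquad \varepsilon(w)=\sum_{j>k}u_j .$$
The condition $\gamma>2$ says that balancing the $k$ smallest weights among themselves cannot stabilize the network. A small $\varepsilon$ says that the other weights are much larger.

**Theorem 3.4.** *For every $k\ge2$ and $\delta,\alpha>0$ there is $\varepsilon_*>0$, independent of $D$ and $\eta$, with the following property. Let $D>k$, and let $w^{(0)}\in\mathbb T_\eta^D$ be regular with*
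$$\gamma(w^{(0)})\ge2+\delta,\qquad \eta\phi(w^{(0)})\le2\sqrt2-\delta,\qquad \varepsilon(w^{(0)})\le\varepsilon_* .$$
*Then GD converges to a minimizer $w^\star$ with $\varepsilon(w^\star)\le2^k\varepsilon(w^{(0)})$, whose sharpness is*
$$\frac2\eta-\left(\frac{3}{2(k-1)(5k-4)}+\vartheta\right)\sum_{j>k}\frac1{(w_j^\star)^2}\qquad\text{for some }|\vartheta|\le\alpha .$$

For example, if the $D-k$ large weights are equal, the gap to $2/\eta$ is asymptotic to
$$\frac{3(D-k)}{2(k-1)(5k-4)}\Big(\frac{k\eta}2\Big)^{k/(D-k)} .$$
For $k=2$ this is $\eta^2/4$ at depth three and $\eta/2$ at depth four.

### 3.3 Toward the Proof of Theorem 3.2

The lemmas of this section are proved in Appendix A. Fix $A\in[11/4,\,2\sqrt2]$. Call $w$ **tame** if $\tau_1\tau_2\le A^2/4$ and $\tau_i\tau_j\le1$ for every other pair. The first lemma isolates the argument of Kreisler et al.

**Lemma 3.5.** *A step from a tame point preserves the order of the $x_i$, except possibly for $x_1$ and $x_2$, and gives $w'\le_bw$. It increases neither $\phi$ nor, for any $n$, the product of the $n$ largest $\bar x_i$.*

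It remains to show that all iterates are tame. The idea is to view each deep GD step as a two-layer step, with a parameter that changes over time.

**Two layers.** For $y,\omega\in\mathbb R$ and $h\ge0$, put $p=y\omega$, $r=p-1$, $s=hr$, $\Lambda=\omega^2+h^2y^2$ and $d=\omega^2-h^2y^2$. Define
$$F_h(y,\omega)=(y-r\omega,\ \omega-h^2ry),$$
$$K=\big\{(y,\omega,h):\ \Lambda\le\min\{A+4h^2r/A,\ 2A\}\big\}.$$
After rescaling, $F_h$ is depth-two GD with step size $h$, and $K$ is a sublevel set of the function of Liang and Montúfar (2025).

**Lemma 3.6.** *A triple lies in $K$ if and only if*
$$h\le A/2,\qquad|s|\le A/2,\qquad A^2d^2\le(A^2-4h^2)(A^2-4s^2).\tag{3}$$
*Such a triple has $\omega^2\le A$. It stays in $K$ if we decrease $h$, if we apply $F_h$, or, when $p<0$, if we move $\omega$ toward zero.*

**Lemma 3.7.** *Let $(y',\omega')=F_h(y,\omega)$, with $0<p<1<p'$ and $d^2+4h^2\le A^2$. Then $(y',\omega',h)\in K$ and $p'\le A$. If also $r'\omega'/y'>1$, then*
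$$\omega'/\omega<y'/y\qquad\text{and}\qquad hr'\,\omega'/\omega\le11/8 .$$

**Arbitrary depth.** Suppose $p\notin\{0,1\}$. For each index $i$, set
$$y_i=\frac{w_i}{\sqrt\eta},\qquad\omega_i=\sqrt\eta\prod_{j\ne i}w_j,\qquad h_i^2=\eta^2e_{D-2}\big((x_j)_{j\ne i}\big),$$
and let $h=\max_ih_i=h_1$. Then
$$y_i\omega_i=p,\qquad\tau_i=\frac{r\omega_i^2}{p},\qquad h_i^2r^2=\tau_i\sum_{j\ne i}\tau_j,\qquad\omega_i^2+h_i^2y_i^2=\eta\|\nabla\pi\|^2 .$$
In particular, $h|r|\le A/2$ implies tameness. The GD step satisfies the exact identity
$$(y_i',\omega_i')=F_{\tilde h_i}(y_i,\omega_i),\qquad\text{where}\quad\tilde h_i^2r^2=\tau_i\Big(1-\prod_{j\ne i}(1-\tau_j)\Big).$$
The next two lemmas control $\tilde h_i$. In both, $\tilde h_i^2$ is positive.

**Lemma 3.8.** *If $0<p<1$ and $c\le2\sqrt2$, then for every $i$,*
$$\tilde h_i\ge h_i\qquad\text{and}\qquad(\omega_i^2-\tilde h_i^2y_i^2)^2+4\tilde h_i^2\le c^2 .$$

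**Lemma 3.9.** *If $p\notin[0,1]$ and $h^2r^2\le2$, then $h_1'\le\tilde h_1\le h$. If also $\tau_1\le3$, then $h'\le\tilde h_1$.*

Finally, let
$$\mathcal E=\{w:(y_1,\omega_1,h)\in K\}=\big\{w:\eta\|\nabla\pi\|^2\le\min\{A+4h^2r/A,\,2A\}\big\}.$$
By the second description, each of the following implies $w\in\mathcal E$:

- **(E1)** $p>1$ and $(y_i,\omega_i,h_i)\in K$ for some $i$.
- **(E2)** $p<0$ and $(y_i,\omega_i,H)\in K$ for some $i$ and some $H\ge h$.

### 3.4 Proof of Theorem 3.2

**Part 1.** We prove that *if $w^{(0)}\in\mathbb T_\eta^D$ and $\eta\phi(w^{(0)})\le A$, then every iterate is tame*. Part 1 then follows from Lemma 3.5 with $A=2\sqrt2$.

Assume first that no iterate has $p\in\{0,1\}$. We show by induction that each iterate has $c\le A$ and is of one of three types:

- **(I)** It lies in $\mathbb T_\eta^D$.
- **(II)** It lies outside $\mathbb T_\eta^D$ and follows a type I iterate with $p<1$.
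- **(III)** It lies in $\mathcal E$ and has $p\notin[0,1]$.

For each type we check tameness, which preserves $c\le A$, and identify the type of the successor.

*Type I with $p>1$.* All $\tau_i$ lie in $(0,1)$, so $w$ is tame and all weights shrink without changing sign. If $p'>1$, then $\tau_i'=\omega_i'^2(1-1/p')\le\tau_i$. In either case $w'$ is of type I.

*Type I with $p<1$.* Here $x_i\le\bar x_i$, so $h^2\le u_1(c-u_1)\le A^2/4$. Since $|r|<1$, the point is tame. Its successor has $p'>0$ and is of type I or II.

*Type II.* Call the iterate $w'$ and its predecessor $w$. Since $w'\notin\mathbb T_\eta^D$, we have $p'>1$ and $\tau_i'>1$ for some $i$. For any such $i$, Lemmas 3.8 and 3.7 give
$$\prod_{j\ne i}(1+|\tau_j|)<1+|\tau_i|,$$
which forces $i=1$. Thus $\tau_1'>1>\tau_j'$ for $j\ge2$, the labels of $w'$ are still sorted, and $p''<0$.

We now omit the subscript from $y_1,\omega_1,\tilde h_1$. The same lemmas give $(y',\omega',\tilde h)\in K$ and $p'\le A$. All weights grew in the step from $w$, so $h'\le h\omega'/\omega\le\tilde h\omega'/\omega$. Hence $h'r'\le11/8\le A/2$, and $w'$ is tame. Moreover,
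$$\tau_1'=\omega'^2(1-1/p')\le A-1<2 .$$

Let $\hat h$ be the value of $\tilde h_1$ at $w'$. Lemma 3.9 gives $h''\le\hat h$. We claim that also $h''\le\tilde h$. This is trivial for $D=2$. For $D\ge3$, put $\rho=(\tau_1'-1)x_1'$. Then $x_1''\le\rho$, and for $j\ge2$,
$$x_j''\le x_j'(1-\tau_j')=x_j'-x_1'-\rho\le x_j-\rho .$$
Consequently,
$$h''^2\le\eta^2\big[e_{D-2}(x''_{\ge2})+\rho\,e_{D-3}(x''_{\ge2})\big]\le\eta^2e_{D-2}(x''_{\ge2}+\rho)\le h^2\le\tilde h^2 .$$

By Lemma 3.6, $(y',\omega',h'')\in K$. Applying $F_{h''}$ gives a triple $(y'',\omega_\circ,h'')\in K$. Since $h''\le\hat h$, we have $\omega_\circ/\omega'\ge\omega''/\omega'>0$. Moving $\omega_\circ$ to $\omega''$ gives $(y'',\omega'',h'')\in K$. By (E2), $w''$ is of type III.

*Type III.* By (3), $h|r|\le A/2$, so $w$ is tame. Lemmas 3.9 and 3.6 show that $(y_1',\omega_1',\tilde h_1)$ and $(y_1',\omega_1',h_1')$ lie in $K$. If $0<p'<1$, the successor is of type I. If $p'>1$, it is of type III by (E1).

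Suppose $p'<0$. If $p>1$, then $\tau_1\le\omega_1^2\le A$. If $p<0$, then $(1-\tau_1)(1-\tau_2)>0$, which together with $\tau_1\tau_2\le2$ gives $\tau_1<2$. In both cases Lemma 3.9 gives $h'\le\tilde h_1$, so the successor is of type III by (E2). This completes the induction.

For $D=2$ we record one more bound. Here $h=\tilde h_1=\eta$, $d=\eta(x_2-x_1)$ and $c^2=d^2+4h^2$, and types II and III satisfy (3). Hence every iterate obeys
$$\tau_1\tau_2\le\max\{1,\ 2-\eta^2(x_2-x_1)^2/4\}.\tag{4}$$

For a general $w^{(0)}$, take $\eta_n\uparrow\eta$. With step size $\eta_n$, the assumptions on $w^{(0)}$ hold strictly. We can therefore choose $w_n\to w^{(0)}$ that satisfy them and whose $\eta_n$-trajectories avoid $p\in\{0,1\}$. Tameness and (4) are closed conditions in $(w,\eta)$, so they pass to the limit at every time.

**Part 2.** Choose $H>\sqrt2$ and $b>0$ with $H^4b^2+4H^2<C^2$. Let
$$\eta=H/L^{D-2},\qquad w=(0,\sqrt{b\eta},L,\dots,L).$$
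One step changes only the first weight, to $H\sqrt{b\eta}$. Let $L\to\infty$. Both before and after the step, $u_1u_2=\eta^2\prod_{j\ge3}\bar x_j\to H^2$, and $u_j\to0$ for $j\ge3$. Since $|u_1-u_2|=u_1u_2|x_2-x_1|/\eta$,
$$c^2\to H^4b^2+4H^2,\qquad c'^2\to H^4b^2(H^2-1)^2+4H^2 .$$
For $D=2$ these are equalities. Thus $c<C$ and $c'>c$ for large $L$. Both inequalities persist when the zero weight is made slightly positive. ∎

### 3.5 Proof Outline for Theorems 3.3 and 3.4

By Theorem 3.2, the gaps converge. If some gap survives, (1) forces every accumulation point to be stationary. Otherwise the limiting dynamics is one-dimensional and governed by
$$q_{k,c}(y^k)=\Big(y+\frac cky^{k-1}(1-y^k)\Big)^k,\qquad y>0,$$
with $k=D$.

**Lemma 3.10.** *Let $k\ge2$ and $0<c\le2$. For every $p_0\in(0,1)$, the orbits of $q_{k,c}$ from $[p_0,1]$ stay in a compact subset of $(0,\infty)$ and converge to $1$. Moreover, for $z,r$ near zero,*
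$$q_{k,2+z}^{\circ2}(1+r)=1+r\big(1+2z-\kappa r^2+O(z^2+|zr|+|r|^3)\big),\tag{5}$$
*where $\kappa=8(k-1)(5k-4)/(3k^2)$.*

In Theorem 3.4, the $k$ small weights equalize much faster than $\gamma$ decreases. Afterwards $p$ approximately follows $q_{k,c}$, while $c$ loses about $\beta r^2$ per step near $c=2$, where $\beta=4\varepsilon/k^2$. The pair $(c,r)$ is attracted to the parabola $c-2+\beta/\kappa=\kappa r^2/2$ and ends near its vertex. Full proofs are in Appendices B and C.

## 4 Discussion

In scalar networks, sign changes do not obstruct the monotonicity of GFS sharpness. For initial products in $(0,1]$, the bound $\phi\le2\sqrt2/\eta$ suffices by itself, and no larger constant does.

Several questions remain. Theorem 3.3 gives no bound on the convergence time, and the threshold $\varepsilon_*$ in Theorem 3.4 is not explicit. With only one small weight, we prove monotonicity and convergence but do not determine the final sharpness. Our arguments also do not cover wider networks.

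## Appendix A. Proofs of Lemmas 3.5–3.9

We use a standard majorization fact (Marshall et al., 2011, Chapter 3). Suppose that, for each $n$, the sum of the $n$ largest entries of $a$ is at most that of $b$. Then $\Phi(a)\le\Phi(b)$ for every symmetric convex $\Phi$, provided that either the total sums agree or $\Phi$ is non-decreasing in each variable.

### A.1 Proof of Lemma 3.5

By (1), no $|x_i-x_j|$ grows, and only $x_2-x_1$ can change sign. If it does, the new second gap is $x_3'-x_1'\le x_3'-x_2'\le x_3-x_2$. Hence $w'\le_bw$.

After sorting, $\bar x_i-\bar x_i'$ is therefore non-decreasing in $i$. Both vectors have product $1$, so the product of the $n$ largest entries does not increase. Now apply the majorization fact to $\log\bar x'$ and $\log\bar x$, with $\Phi(a)=\sum_ie^{-a_i}$. ∎

### A.2 Proof of Lemma 3.6

Put $I=\Lambda-A-4hs/A$, so that $K=\{I\le0,\ \Lambda\le2A\}$. Note that $\Lambda^2=d^2+4(h+s)^2$. Thus $I\le0$ implies
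$$(A-2h)(A-2s)\ge0,\qquad(A+2h)(A+2s)\ge0.\tag{6}$$
The second inequality gives $s\ge-A/2$. On $K$, the factors of the first have sum at least $2A-\Lambda\ge0$, so $h,s\le A/2$. The equivalence with (3) now follows from
$$(A+4hs/A)^2-4(h+s)^2=(A^2-4h^2)(A^2-4s^2)/A^2 .$$

Next, $(A-\omega^2)(A-h^2y^2)=h^2(p-2)^2-AI\ge0$. The two factors have sum $2A-\Lambda\ge0$, so $\omega^2\le A$. The function $I$ is affine in $h^2$ and equals $\omega^2-A\le0$ at $h=0$. Hence decreasing $h$ preserves $K$. If $p<0$, both $I$ and $\Lambda$ increase with $|\omega|$, so moving $\omega$ toward zero preserves $K$.

With $m=\Lambda-s(s+h)$, the map $F_h$ gives
$$r'=r(1-m),\qquad d'=d(1-s^2),\qquad\Lambda'=\Lambda(1+s^2)-4s(s+h).$$
Substituting,
$$I'=I\,(1+4hs/A+s^2)-s^2(4-A)(1-4h^2/A^2).$$
The factor multiplying $I$ is at least $(1-|s|)^2$, so $I'\le0$. If $h<A/2$, then (6) gives $s'\le A/2$, and hence $\Lambda'\le2A$. The case $h=A/2$ follows by decreasing $h$ slightly and taking a limit. ∎

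### A.3 Proof of Lemma 3.7

Let $n=h^2p(1-p)$, so that $m=\Lambda+n>1$. We have
$$\Lambda^2+8n+4s^2=d^2+4h^2\le A^2\le8.\tag{7}$$
Thus $n\le1$ and $m<4$. Substituting $\Lambda=m-n$ gives
$$m^2+4s^2+n(8-2m)\le A^2.\tag{8}$$
Hence $m\le A<3$ and $p'=1+(1-p)(m-1)\le A$. Since $(m-1)^2\le m^2/2$,
$$s'^2\le s^2(A^2-4s^2)/2\le A^2s^2(2-s^2)/4 .$$
Equivalently, $A^2(1-s^2)^2\le A^2-4s'^2$. Together with $d^2\le A^2-4h^2$, this gives (3) for the new triple.

Now write $y'/y=1+a$ and $\omega'/\omega=1+b$. Then $a=n/(h^2y^2)$, $b=n/\omega^2$ and $ab=s^2$, so $\min\{a,b\}\le2n/\Lambda$. Also $\Lambda\ge m-1$. Since $r'\omega'/y'=(m-1)(a+s^2)/(1+a)$, the extra hypothesis reads
$$(m-1)s^2+(m-2)a>1.\tag{9}$$
By (8) and the identity $4-(m-1)(8-m^2)=(m-2)^2(m+3)$,
$$(m-1)s^2\le1-(m-1)n/2 .$$
If $a\le b$, then $(m-2)a\le\frac{(m-1)^2}4\cdot\frac{2n}\Lambda\le(m-1)n/2$, contradicting (9). So $b<a$, and $b\Lambda\le2n$. Using (7),
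$$(1+b)(m-1)\le\Lambda+3n-1\le2+\Lambda-\tfrac38\Lambda^2-\tfrac32s^2\le\tfrac83-\tfrac32s^2 .$$
Therefore
$$hr'\omega'/\omega=|s|(1+b)(m-1)\le|s|\big(\tfrac83-\tfrac32s^2\big)\le\tfrac{64}{27\sqrt3}<\tfrac{11}8 .\qquad∎$$

### A.4 Proof of Lemma 3.8

All $\tau_j$ are negative, so expanding the product in the definition of $\tilde h_i$ gives $\tilde h_i\ge h_i$.

For the second claim, define, for $Z\ge Z_0=y_i^2$,
$$f(Z)=\eta\prod_{j\ne i}(x_j-x_i+\eta Z),\qquad P(Z)=Zf(Z).$$
Both are products of positive increasing affine functions, so they are increasing, convex and log-concave. Dots denote derivatives in $Z$. At $Z_*=1/u_i\ge1/3$ we have $P=1$ and $\dot P=c$, and $Z_*>Z_0$.

Let $Z_1=Z_0+p(1-p)$. Then $f(Z_0)=\omega_i^2$ and $f(Z_1)=\omega_i\omega_i'$. The secant of $f$ through $Z_0$ and $Z_1$ is therefore
$$\ell(Z)=\tilde d+\tilde h_i^2Z,\qquad\tilde d=\omega_i^2-\tilde h_i^2y_i^2 .$$
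The tangent $\ell_*(Z)=d_*+h_*^2Z$ at $Z_*$ satisfies $d_*^2+4h_*^2=\dot P(Z_*)^2=c^2$. We claim that
$$\ell(2Z_*)\le\ell_*(2Z_*).\tag{10}$$

If $Z_1\le Z_*$, this follows from convexity. Otherwise put $a=Z_*-Z_0$ and $b=Z_1-Z_*>0$. Convexity of $P$ gives $a\ge(1-p^2)/3$. Hence
$$b\le\frac{(1-p)(2p-1)}3\le\frac1{24}\le\frac{Z_*}8,\qquad\frac ba\le\frac{2p-1}{1+p}\le\frac p2 .$$
Log-concavity of $P$ gives
$$f(Z_1)/f(Z_0)\le P(Z_1)/p^2\le e^{cb}/p^2\le e^{1/8}/p^2 .$$
The function $\ddot f$ is a nonnegative combination of products of subsets of the factors of $f$. It is therefore non-decreasing, and $\ddot f(Z_1)\le\ddot f(Z_0)f(Z_1)/f(Z_0)$.

Let $\Delta_j=f(Z_j)-\ell_*(Z_j)\ge0$. Taylor's theorem gives $\Delta_0\ge\ddot f(Z_0)a^2/2$ and $\Delta_1\le\ddot f(Z_1)b^2/2$. So $\Delta_1\le e^{1/8}\Delta_0/4\le\Delta_0/3$, and
$$(Z_1-Z_0)(\ell-\ell_*)(2Z_*)=\Delta_1(2Z_*-Z_0)-\Delta_0(Z_*-b)\le\Delta_0Z_*\big(\tfrac23-\tfrac78\big)\le0 .$$
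This proves (10).

The affine function $\ell-\ell_*$ is nonnegative at $Z_0$ and nonpositive at $2Z_*$, so $\tilde d\ge d_*$. Both intercepts are at most $f(Z_*)=1/Z_*$. Using (10) again,
$$\tilde d^2-d_*^2\le\frac2{Z_*}(\tilde d-d_*)\le4(h_*^2-\tilde h_i^2).\qquad∎$$

### A.5 Proof of Lemma 3.9

All $\tau_j$ are positive, with $\tau_2\le\sqrt2$ and $\tau_j\le1$ for $j\ge3$. Set
$$\Theta=\prod_{j\ge3}(1-\tau_j),\qquad S=\sum_{j\ge3}\tau_j\prod_{l\ge3,\,l\ne j}(1-\tau_l)^2 .$$
Viewing $\tau_3,\dots,\tau_D$ as probabilities of independent events gives $S\le1-\Theta\le\sum_{j\ge3}\tau_j$. By the definitions,
$$r^2\tilde h_1^2=\tau_1\tau_2\Theta+\tau_1(1-\Theta),$$
$$r^2h_1'^2=\tau_1\tau_2\Theta^2+\tau_1(1-\tau_2)^2S,\qquad r^2h_2'^2=\tau_1\tau_2\Theta^2+\tau_2(1-\tau_1)^2S .$$
Thus $h_1'\le\tilde h_1\le h$.

The smallest weight of $w'$ has label $1$ or $2$, so it remains to check that $\tau_2(1-\tau_1)^2\le\tau_1$. For $\tau_1\le2$ this follows from $\tau_2\le\tau_1$. For $2<\tau_1\le3$ it follows from $\tau_2\le2/\tau_1$. ∎

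## Appendix B. Proofs of Lemma 3.10 and Theorem 3.3

### B.1 Proof of Lemma 3.10

Let $f(y)=y+\frac cky^{k-1}(1-y^k)$. This map increases points of $(0,1)$ and decreases points above $1$. Suppose $0<y<1<v=f(y)$, and put $p=y^k$. By concavity, $y^2\le1+(p^2-1)/k$, so
$$yv=y^2+\tfrac ckp(1-p)\le1-(1-p)^2/k<1 .$$
The trapezoid bound for the convex function $t^{k-1}$ now gives
$$\tfrac ck(v^k-y^k)\le(v-y)(y^{k-1}+v^{k-1})<(v-y)(v^{1-k}+y^{1-k}).$$
Subtracting $\frac ck(1-y^k)=(v-y)y^{1-k}$ yields $f(v)>y$.

Let $y_0=p_0^{1/k}$ and $J=[y_0,\max_{[y_0,1]}f]$. Each point of $J$ above $1$ is the image of a point of $[y_0,1)$. Hence $f$ maps $J$ into itself and has no 2-cycle there. By Coppel (1955), every orbit of a continuous self-map of a compact interval without 2-cycles converges to a fixed point. The only fixed point in $J$ is $1$.

At $c=2$ we have $f(1+\xi)=1-\xi+a\xi^2+b\xi^3+O(\xi^4)$, with $a=-3(k-1)$ and $b=(k-1)(11-7k)/3$. So
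$$f^{\circ2}(1+\xi)=1+\xi-2(a^2+b)\xi^3+O(\xi^4),\qquad2(a^2+b)=k^2\kappa .$$
Since $r=k\xi+O(\xi^2)$, this is (5) at $z=0$. The general case follows from smoothness, because $q^{\circ2}_{k,2+z}$ fixes $1$ with slope $(1+z)^2$. ∎

### B.2 Proof of Theorem 3.3

If $|p|\ge1$, then $\prod_{j\ge3}x_j\ge1$, so tameness gives $\eta^2r^2\le2$. Thus $p$ and the gaps are bounded, and so are the iterates. Their set of accumulation points $\Omega$ is compact and satisfies $g_\eta(\Omega)=\Omega$. Its points are tame and share the same sorted gaps.

**Step 1: $x_2$ does not tend to zero.** Otherwise $p\to0$. By regularity, any step from $p\in[0,1)$ strictly increases $p$. So $p<0$ at all large times, and then $(1-\tau_1)(1-\tau_2)>0$. By (1),
$$\big||w_2'|-|w_1'|\big|=(1+\sqrt{\tau_1\tau_2})\,(|w_2|-|w_1|).$$
This difference is positive by regularity and never decreases, a contradiction.

**Step 2: if some limiting gap is positive, then $p\to1$.** The sum $\sum_{i<j}(x_i-x_j)^2$ is constant on $\Omega$, so $|1-\tau_1\tau_D|=1$ there. Tameness, or (4) when $D=2$, gives $\tau_1\tau_D<2$. Hence $\tau_1\tau_D=0$, meaning that $r=0$ or $x_1=x_2=0$. All points of $\Omega$ are therefore fixed, so the GD steps tend to zero. It follows that $p\to1$ or $p\to0$. The latter would force $x_2\to0$, which Step 1 excludes.

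**Step 3: if all gaps vanish and $\eta\le2/D$, then $p\to1$.** At a point of $\Omega$ with $p\notin[0,1]$, all $\tau_i$ are equal and lie in $(0,\sqrt2]$, so $|p'|<|p|$. If $\Omega$ had no point with $p\in(0,1]$, then $g_\eta(\Omega)=\Omega$ would force $\Omega=\{0\}$, contrary to Step 1. Lemma 3.10, applied to $q=q_{D,\eta D}$, now shows that $\Omega$ contains a point with $p=1$.

For every small $\rho$, the map $q^{\circ2}$ sends $[1-\rho,1+\rho]$ into its interior. This follows from the slope $1-\eta D$ of $q$ when $\eta D<2$, and from (5) when $\eta D=2$. Since the gaps vanish, $p''=q^{\circ2}(p)+o(1)$ whenever $p$ is near $1$. Every second iterate is therefore eventually trapped in this interval. As $\rho$ is arbitrary, $p\to1$.

**Step 4: conclusion.** When $p\to1$, the set $\Omega$ is finite and the steps tend to zero, so GD converges to a minimizer $w^\star$. Since $r\ne0$ at all times and $r'/r\to1-\eta\phi(w^\star)$, we must have $\eta\phi(w^\star)\le2$. This proves part 1.

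By the AM–GM inequality, $\phi\ge D$. For $\eta>2/D$, convergence to a minimizer is thus impossible. By Step 2 all gaps then vanish, and $\phi\to D$. ∎

## Appendix C. Proof of Theorem 3.4

Implied constants depend only on $k$ and $\delta$. It suffices to obtain $\vartheta=O(\alpha)$ for small $\alpha$. We choose $\zeta\le\min\{\alpha^3,\delta/2\}$ small in terms of $\alpha$, and then take $\varepsilon_0=\varepsilon(w^{(0)})$ small in terms of $\zeta$.

By Section 3.4, all iterates are tame with $A=\max\{11/4,\,2\sqrt2-\delta\}$, and $A^2/4<2$. Apply the AM–GM inequality to $k$ copies of $\gamma/(2k)$ and the numbers $2^{k/(D-k)}u_j$ for $j>k$. Their product is $\eta^D$, so $\eta D\le\sqrt2+2^k\varepsilon_0<2$. By Theorem 3.3, GD converges and $\lim\gamma\le\lim c\le2$.

**Step 1: estimates while $\gamma\ge1$.** Up to constant factors, $\gamma^k$ and $\varepsilon\gamma^k$ equal $\prod_{j>k}\bar x_j$ and $e_{D-k-1}(\bar x_{>k})$. Both are non-increasing in time, by Lemma 3.5 and the majorization fact. In particular $\varepsilon=O(\varepsilon_0)$.

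Since $\gamma\ge1$ and $c\le3$, the numbers $u_1,\dots,u_k$ are bounded below. If $|p|\ge1$, then $r^2u_1u_2\le\tau_1\tau_2\le2$, so $p=O(1)$. Write $x_i=\bar x_i+\eta\sigma$. Then
$$G(\sigma):=\prod_i(1+\sigma u_i)=p^2,\qquad\sigma\ge-1/u_1,$$
so $\sigma=O(1)$. Hence $x_i=O(\eta)$ for $i\le k$. For $j>k$, both $x_j$ and $x_j-x_1$ equal $\bar x_j(1+O(u_j))$. Since $x_j-x_1$ never increases, we obtain, for times $s\le t$,
$$(1-O(\varepsilon_0))\,\varepsilon_s\le\varepsilon_t\le(\gamma_s/\gamma_t)^k\varepsilon_s.\tag{11}$$

Let $\chi=(w_1'-w_1)^2/\eta$, so that $\eta\chi=\tau_1\tau_jx_j$ for every $j\ge2$. Lemma 3.5 gives $\bar x_1'\ge\bar x_1$, and therefore
$$\bar x_j'=\bar x_1'+(x_j-x_1)(1-\tau_1\tau_j)\ge\bar x_j(1-u_j\chi).$$
Multiplying over $j>k$,
$$0\le\gamma-\gamma'=O(\varepsilon_0\chi),\qquad\chi=O(\tau_1\tau_k)=O(1).\tag{12}$$

**Step 2: the small weights equalize.** Let $t_1$ be the first time with $\gamma\le2+\zeta$. By (12), $\gamma_{t_1}=2+\zeta-O(\varepsilon_0)$, and $\sum_{t<t_1}\tau_1\tau_k$ is at least a constant times $1/\varepsilon_0$. For $\Sigma=\sum_{i<j\le k}(x_i-x_j)^2$, equation (1) gives
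$$\Sigma'\le\Sigma\,\big(1-(2-A^2/4)\,\tau_1\tau_k/k^2\big).$$
So $\Sigma/\eta^2$ is exponentially small in $1/\varepsilon_0$ from time $t_1$ on. From then on, while $\gamma\ge1$,
$$x_k-x_1\le\eta\varepsilon_0^2,\qquad u_i=c/k+O(\varepsilon_0)\ \ (i\le k),\qquad c=\gamma+O(\varepsilon_0).\tag{13}$$

**Step 3: one-step expansions.** By (1), $pp'=G(\sigma-pr)$, where $G(\sigma)=p^2$. Replacing $G$ by $G_0(\sigma)=(1+c\sigma/k)^k$ in these two equations produces the map $q_{k,c}$.

By (13), $G-G_0=O(\varepsilon_0)$ in $C^3$ on bounded intervals, uniformly in $D$. On the branch $\sigma>-k/c$, the derivative of $G_0$ is bounded below wherever $G_0$ is. Hence the two maps $p\mapsto p'$ differ by $O(\varepsilon_0)$ in $C^2$ on any fixed compact interval in $(0,\infty)$. Both fix $1$ with slope $1-c$. On such an interval, therefore,
$$p'=q_{k,c}(p)+O(\varepsilon_0r^2).\tag{14}$$

Now let $|r|$ be small and put $\xi_i=\eta p^2r^2/x_i$. Since $x_i'=x_i-2\eta pr+\eta\xi_i$, there is a number $\nu$ with
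$$\bar x_i'=\bar x_i\big(1+u_i(\xi_i-\xi_1+\nu)\big),\qquad\sum_i\log\big(1+u_i(\xi_i-\xi_1+\nu)\big)=0 .$$
The second equation forces $0\le\nu\le\xi_1$. We also have:

- $\xi_1=(c/k)r^2(1+O(|r|+\varepsilon_0))$;
- $\xi_i=\xi_1+O(\varepsilon_0^2r^2)$ for $i\le k$;
- $\xi_j=O(u_jr^2)$ for $j>k$.

Expanding the logarithms gives first $\nu=O(\varepsilon_0r^2)$, and then $c\nu=\varepsilon\xi_1+O(\varepsilon_0^2r^2)$. Consequently,
$$c'-c=-\nu\sum_{i\le k}u_i^2+O(\varepsilon_0^2r^2)=-(c/k)^2\varepsilon r^2\big(1+O(|r|+\varepsilon_0)\big).\tag{15}$$

**Step 4: the residual becomes small while $c>2$.** Divide the times $t\ge t_1$ into maximal runs with $p\in[0,1]$ and maximal runs with $p\notin[0,1]$. We show that $\sum\chi=O(1)$ over any run, as long as $\gamma\ge1$. Let $X=\sum_{i\le k}x_i=O(\eta)$. We use two facts:
$$|p|\ge1\ \Longrightarrow\ \min_ix_i\ge\eta/3,\qquad\qquad x_1'\le(1+\sqrt2)^2x_2\le6x_2.\tag{16}$$

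In a run with $p\in[0,1]$, no $x_i$ decreases and $\eta\chi\le X'-X$. The sum telescopes.

In a run of the other kind, consider a step with $p'\notin[0,1]$, and suppose $\tau_1>A^2/4$. Then $\tau_2<1$ and $x_1/x_2=\tau_2/\tau_1<2/3$, so (13) gives $x_2\le3\eta\varepsilon_0^2$. By (16), $|p|$ and $|p'|$ are below $1$, so both $p$ and $p'$ are negative. But exactly one weight changes sign, a contradiction. Hence $\tau_1\le A^2/4<2$, all $x_i$ decrease, and
$$\eta\chi=\frac{\tau_1}{2-\tau_1}(x_1-x_1')=O(X-X').$$
The sum again telescopes, and the final step of the run adds $O(1)$.

By (12), each run lowers $\gamma$ by $O(\varepsilon_0)$. Since $\lim\gamma\le2$, the first two runs are finite. One of them ends at an iterate with $p\in[0,1]$ and $p'>1$. There, (16) and (13) give $x_1\ge\eta/20$. Since $p^2=\prod_ix_i/\bar x_i$, this implies $p\ge p_0$ for a constant $p_0>0$.

By Lemma 3.10 and compactness, there is $N=N(k,\delta,\alpha)$ such that every $q_{k,2}$-orbit from $[p_0,1]$ comes within $\alpha^2/2$ of $1$ in at most $N$ steps. By (12)–(14), the true products follow this orbit to within $\alpha^2/2$ for $N$ steps, once $\zeta$ and $\varepsilon_0$ are small. Writing $z=c-2$, we obtain a time $t_2$ with
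$$|r|\le\alpha^2,\qquad\zeta/2\le z\le2\zeta .$$

**Step 5: attraction to the parabola.** Put $R=r^2$ and $\beta=4\varepsilon_{t_2}/k^2$, which is comparable to $\varepsilon_0$ by (11). We consider the times $t_2,t_2+2,\dots$, and a superscript $+$ denotes two steps. As long as
$$|r|\le\alpha,\qquad|z|\le2\zeta,\tag{17}$$
equation (11) gives $\varepsilon=\varepsilon_{t_2}(1+O(\alpha))$. Then (5), (14) and (15) give
$$R^+=R\big(1+4z-2\kappa R+O(\alpha)(|z|+R+\beta)\big),\qquad z^+=z-2\beta R\,(1+O(\alpha)).$$

Define $Y=z+\beta/\kappa-\kappa R/2$. Substituting,
$$Y^+=(1-2\kappa R)Y+O(\alpha R)(|z|+R+\beta).$$
Since $R=O(|Y|+|z|+\beta)$, there is a constant $C_1$ such that, for small $\alpha$,
$$|Y^+|\le(1-\kappa R)|Y|+C_1\alpha R(|z|+\beta).$$
Also $0\le z-z^+\le3\beta R$. Hence the quantity
$$V=|Y|-\frac{C_1\alpha}\kappa\Big(|z|+\big(1+\tfrac3\kappa\big)\beta\Big)$$
satisfies $V^+\le(1-\kappa R)V$. At time $t_2$ we have $|Y|=O(\alpha^3)$. Iterating, and using $\sum R\ge(z_{t_2}-z)/(3\beta)$, we get
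$$|Y|\le O(\alpha)(|z|+\beta)+O(\alpha^3)\exp\!\Big(-\frac{\kappa(z_{t_2}-z)}{3\beta}\Big).\tag{18}$$

This bound holds up to and including a first failure of (17). It gives $R=O(\alpha^3)$, so $|r|\le\alpha$ persists. The bound $z\le2\zeta$ persists by Theorem 3.2. Finally, if $z\le0$, then $|z|\le\beta/\kappa+|Y|$, and the exponential in (18) is at most $e^{-\kappa\zeta/(6\beta)}\le\beta$. Hence $|z|=O(\beta)$ and $|Y|=O(\alpha\beta)$. So (17) never fails.

In the limit, $R=0$ and $z\le0$, so
$$z=-\frac\beta\kappa(1+O(\alpha))=-\frac{3\,\varepsilon(w^\star)}{2(k-1)(5k-4)}(1+O(\alpha)).$$
Dividing by $\eta$ gives the stated sharpness. By (13), $\gamma(w^\star)=2-O(\varepsilon_0)\ge\sqrt2$, so (11) also gives $\varepsilon(w^\star)\le2^k\varepsilon_0$. ∎
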